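# Bounded Model Switching for Under-Relaxed Proximal-Gradient Methods with Semi-Algebraic Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without a non-degeneracy condition, known results confine the late iterates of a proximal method between two models, but allow them to jump between the intermediate models forever. We rule this out for least squares with any convex semi-algebraic regularizer, when the proximal-gradient method uses exact gradients, a constant step at most $1/L$, and a constant relaxation parameter $\alpha\le\bar\alpha<1$. The number of model changes over the whole run is bounded in terms of the dimension, $\bar\alpha$, and the algebraic complexity of the regularizer and its models. In particular, for the nuclear norm the rank changes boundedly often, whatever the data. The result follows from a uniform non-oscillation theorem for gradient maps of smooth, strongly convex semi-algebraic functions. That theorem also covers gradient descent with step below $1/L$, and gradient flows, for semi-algebraic functions with Lipschitz gradient. The bounds are not explicit, and the unrelaxed method $\alpha=1$ is not covered.

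## 1 Introduction

**Regularized least squares.** Given samples $(x_i,y_i)_{i\le n}$ in $\mathbb R^p\times\mathbb R$, put $\widehat C=\frac1n\sum_i x_ix_i^\top$ and $\widehat u=\frac1n\sum_i y_ix_i$. We consider
$$\min_{w\in\mathbb R^p}\ \lambda R(w)+\tfrac12\langle \widehat Cw,w\rangle-\langle\widehat u,w\rangle,\qquad\lambda>0.\tag{P}$$
The regularizer $R$ comes with finitely many models, or strata, such as the vectors with a given support or the matrices with a given rank.

**Tracking the model of the iterates.** Under a non-degeneracy condition, proximal methods reach the stratum of the solution and stay there (Liang et al., 2017). This condition can fail. For mirror-stratifiable regularizers, Fadili et al. (2018, 2019) prove that the late iterates still lie between a smallest and a largest stratum.

This leaves open whether the algorithm selects a model at all. Convergence does not decide the question, since rank is discontinuous: a singular value tending to zero could vanish and reappear infinitely often.

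**Contribution.** We show that the deterministic under-relaxed method changes its model a bounded number of times, for every convex semi-algebraic regularizer with semi-algebraic strata. The bound involves neither a non-degeneracy margin nor the condition number of $\widehat C$. The underlying statement is a discrete and uniform counterpart, for semi-algebraic functions, of the non-oscillation property of gradient trajectories, the strong form of Thom's gradient conjecture.

**Paper organization.** Section 2 describes the models. Section 3 states the results and compares them with earlier work. Section 4 derives them from one proposition, which is proved in the supplementary material. Section 5 gives two examples that delimit them.

## 2 Semi-algebraic models

A set has *complexity at most $D$* if it is a Boolean combination of at most $D$ polynomial inequalities of degree at most $D$. The coefficients are arbitrary real numbers. The complexity of a function is that of its graph.

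We fix finite partitions of $\operatorname{dom}\partial R$ and $\operatorname{dom}\partial R^*$ into primal and dual strata. We write $M_w$ and $M^*_\eta$ for the strata containing $w$ and $\eta$.

**Example 1.** The following regularizers and their strata have complexity bounded in terms of $p$:

- the $\ell_1$ norm, with supports;
- the group Lasso norm, with sets of active groups;
- the nuclear norm, with ranks;
- anisotropic or isotropic discrete total variation, with jump sets.

Write $M\le M'$ if $M\subset\operatorname{cl}M'$, and put $\mathcal J_R(M)=\bigcup_{w\in M}\operatorname{ri}\partial R(w)$. The regularizer is *mirror-stratifiable* if both partitions are stratifications and $\mathcal J_R$ is an order-reversing bijection between them, with inverse $\mathcal J_{R^*}$. Only Corollary 1 needs this property.

## 3 Main results

### 3.1 Bounded switching for proximal-gradient iterates

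We study the relaxed scheme of Fadili et al. (2019), with exact gradients and constant parameters:
$$y^k=w^k-\gamma(\widehat Cw^k-\widehat u),\qquad z^k=\operatorname{prox}_{\gamma\lambda R}(y^k),\qquad w^{k+1}=(1-\alpha)w^k+\alpha z^k.\tag{RPG}$$
The dual iterate is $\eta^k=(y^k-z^k)/(\gamma\lambda)\in\partial R(z^k)$. Put $L=\|\widehat C\|$. Our hypotheses are:

- **(H$_M$)** $R$ is proper, lower semi-continuous and convex. The number of strata, and the complexities of $R$ and of each stratum, are at most $D$.
- **(H$_A$)** $\gamma>0$, $\gamma L\le1$, and $0<\alpha\le\bar\alpha<1$.

**Theorem 1.** *There is $N=N(p,D,\bar\alpha)$ such that, under (H$_M$) and (H$_A$), the pair $(M_{z^k},M^*_{\eta^k})$ changes at most $N$ times as $k$ ranges over $\mathbb N$. This holds for every sample, every $\lambda>0$ and every $w^0$.*

For the nuclear norm, $\operatorname{rank}z^k$ therefore changes at most $N(p,\bar\alpha)$ times. No uniqueness of solutions or convergence rate is assumed.

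Now let the samples be i.i.d. copies of $(\mathbf x,\mathbf y)$ with finite fourth moments, and let $C=\mathbb E[\mathbf x\mathbf x^\top]$. Suppose that $R$ has a unique minimizer $w_0$ on $\{w:Cw=\mathbb E[\mathbf y\mathbf x]\}$. Suppose also that $\partial R(w_0)\cap\operatorname{Im}C$ is non-empty, and let $\eta_0$ minimize $\langle C^\dagger\eta,\eta\rangle$ on it.

**Corollary 1.** *Assume (H$_M$) and (H$_A$), with $R$ mirror-stratifiable and bounded below. Let $\lambda_n\to0$ and $\lambda_n\sqrt{n/\log\log n}\to\infty$. Almost surely, for $n$ large and $\lambda=\lambda_n$, the iterates $z^k$ enter a single stratum $M_\infty$ after at most $N(p,D,\bar\alpha)$ changes and never leave it. Moreover,*
$$M_{w_0}\le M_\infty\le\mathcal J_{R^*}(M^*_{\eta_0}).$$

### 3.2 Uniform non-oscillation

Theorem 1 is a case of a general statement about maps satisfying the following hypothesis.

- **(H$_T$)** $T=\nabla\phi$, where $\phi:\mathbb R^p\to\mathbb R$ has complexity at most $D$, is $\kappa^{-1}$-strongly convex, and has a $\kappa$-Lipschitz gradient.

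**Theorem 2.** *Assume (H$_T$), and let $A\subset\mathbb R^p$ have complexity at most $D$. Every orbit $x_{k+1}=Tx_k$ enters or leaves $A$ at most $N(p,D,\kappa)$ times.*

**Corollary 2.** *Let $A\subset\mathbb R^p$ and a $C^1$ function $f:\mathbb R^p\to\mathbb R$, not necessarily convex, have complexity at most $D$.*

1. *If $\nabla f$ is $L$-Lipschitz and $0<\gamma L\le\theta<1$, gradient descent with step $\gamma$ enters or leaves $A$ at most $N(p,D,\theta)$ times.*
2. *If $\nabla f$ is locally Lipschitz and $\dot x=-\nabla f(x)$, then $\{t:x(t)\in A\}$ has at most $N(p,D)$ connected components.*

### 3.3 Relation to previous results

Identification under non-degeneracy is treated by Liang et al. (2017), and for variance-reduced methods by Poon et al. (2018). The identification times of Nutini et al. (2019) depend on a non-degeneracy margin. The degenerate theory of Fadili et al. (2018, 2019) gives a range of possible strata. Theorem 1 shows that (RPG) selects one of them, and it also controls the transient phase. It bounds the number of changes, not the time of the last one.

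For gradient flows, Kurdyka et al. (2000) proved Thom's gradient conjecture, and Do et al. (2026) proved finite spherical length for definable potentials. Two recent preprints, arXiv:2612.21513 and arXiv:2612.33902, present proofs of non-oscillation of gradient trajectories for analytic and for definable potentials. These classes are wider than ours. To our knowledge, neither the discrete-time statement nor a bound depending only on complexity was known. Non-oscillation of the flow does not transfer directly to a fixed step, because the relevant strata can be much closer together than the discretization error.

We use no theorem of those preprints. The strategy of approximating a trajectory by a definable graph and studying its normal displacement appears in the first of them. Our level functions use the talweg construction of Kurdyka (1998). Controlling a moving definable set through a selected point is an idea found in Daniilidis and Drusvyatskiy (2017).

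## 4 Sketch of proofs

Fix $T$ satisfying (H$_T$). A *segment* is a finite stretch of an orbit, and $d_P$ denotes the distance to $P$.

Call a closed semi-algebraic set $P$ *resolved* if it has the following property. Whenever $\Phi:U\to[-1,1]$ is semi-algebraic and
$$d_P(x)\,|\Phi(x)-\Phi(x')|\le\|x-x'\|\qquad(x,x'\in U),\tag{1}$$
the variation $\sum_k|\Phi(x_{k+1})-\Phi(x_k)|$ along any segment in $U$ is bounded in terms of the dimension, $\kappa$, and the complexities of $\phi$, $P$ and $\Phi$.

**Proposition 1.** *Every closed semi-algebraic set of codimension at least two is resolved.*

The proof is an induction on $\dim P$, which confines the orbit to a thin tube around $P$. We fibre the tube by spheres, or by spherical caps near finitely many critical radii. The fibres are chosen so that the rescaled normal displacement performs a descent with summable errors, and so has bounded length. A separate argument bounds the number of passages between scales.

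**Proof of Theorem 2.** Extend $T$ to $\mathbb R^{p+1}$ by $(x,t)\mapsto(Tx,t)$. On $U=\mathbb R^p\times\{0\}$, the indicator of $A\times\{0\}$ satisfies (1) with $P=\partial A\times\{0\}$. This set has codimension at least two. ∎

**Proof of Theorem 1.** Let $W=(I-\gamma\widehat C)^{1/2}$ and $\xi_k=Ww^k$. The proximal map is the 1-Lipschitz gradient of the convex function $\psi=(\gamma\lambda R+\frac12\|\cdot\|^2)^*$. Hence $\xi_{k+1}=\nabla\phi(\xi_k)$, where
$$\phi(\xi)=\tfrac{1-\alpha}2\|\xi\|^2+\alpha\,\psi(W\xi+\gamma\widehat u).$$
This function satisfies (H$_T$) with $\kappa=1/(1-\bar\alpha)$. Since $y^k=W\xi_k+\gamma\widehat u$, membership of $z^k$ or $\eta^k$ in a stratum is a semi-algebraic condition on $\xi_k$. The data enter only as coefficients, so all complexities are bounded in terms of $p$ and $D$. Apply Theorem 2 to each stratum. ∎

**Proof of Corollary 1.** Theorem 1 gives $M_\infty$. Under the stated assumptions, Theorem 2 of Fadili et al. (2019) gives $M_{w_0}\le M_{z^k}\le\mathcal J_{R^*}(M^*_{\eta_0})$ for large $n$ and $k$. Its conditions on the algorithm hold because the gradients are exact, the parameters are constant, and $w^{k+1}-w^k\to0$. ∎

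**Proof of Corollary 2.** For part 1, take $\phi=\frac12\|\cdot\|^2-\gamma f$.

For part 2, we may assume $A$ closed, by taking Boolean combinations. Consider finitely many times at which $x(t)$ is alternately in and out of $A$. A semi-algebraic $C^2$ cutoff outside a large ball makes $\nabla f$ globally Lipschitz without changing this part of the trajectory. For small $\varepsilon$, and then small $\gamma$, gradient descent alternates equally often with respect to $\{d_A<\varepsilon\}$. The complexities do not depend on $\varepsilon$, $\gamma$ or the ball, so part 1 applies. ∎

## 5 Illustrations for sparse/low-rank regularization

**The final rank is not determined by the solution.** Take the nuclear norm on $q\times q$ matrices, with $\widehat C=\mathrm{Id}$, $\widehat u=\lambda I_q$ and $\gamma<1$. The solution is $0$. If $w^0\succeq0$, then
$$z^k=(1-\gamma)(1-\alpha\gamma)^kw^0.$$
Every rank from $0$ to $q$ thus occurs as a final rank.

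**SAGA can jump forever.** Take $p=1$, $n=2$, $R=|\cdot|$, $x_i=y_i=\lambda=1$ and $\alpha,\gamma\in(0,1)$. Replace the gradient in (RPG) by the SAGA estimate (Defazio et al., 2014). Start with $w$ and both stored points $\varphi_1,\varphi_2$ equal to $1$. If $i$ is drawn and $i'$ is the other index, the update is
$$z=\big((1-\gamma)w+\tfrac\gamma2(\varphi_i-\varphi_{i'})\big)_+,\qquad\varphi_i\leftarrow w,\qquad w\leftarrow(1-\alpha)w+\alpha z.$$
Thus $w$ stays positive and $\mu=\max(w,\varphi_1,\varphi_2)$ does not increase.

Drawing the index of the larger stored point gives $z>0$. Drawing the other index leaves one stored point equal to $\mu$. If that point is then not drawn, $w$ shrinks by a factor at most $1-\alpha\gamma$ per step. We get $z=0$ once $w$ and the other stored point are below $\gamma\mu/2$.

So, from any state, both $z>0$ and $z=0$ occur within a fixed number of steps with probability bounded below. Almost surely the support changes infinitely often. Theorem 1 therefore does not extend to SAGA.

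## 6 Conclusion

For least squares with a convex semi-algebraic regularizer, the deterministic under-relaxed proximal-gradient method with step at most $1/L$ selects a model after boundedly many changes. Non-degeneracy matters for which model is selected, but not for whether one is.

The proof uses a Lipschitz bound on $T^{-1}$, so the case $\alpha=1$ is left open. So are explicit bounds, and proximal-gradient methods with non-quadratic losses.

## A Supplementary material

We prove Proposition 1 by induction on $j=\dim P$, for all complexities at once. The empty set is resolved, since $\Phi$ is then constant. Fix $P$ and $\Phi$ as in (1). Apart from $T,\phi,\kappa,P,\Phi,U$, notation is local to this appendix. The map $T^{-1}=\nabla\phi^*$ also satisfies (H$_T$), so we may reverse time.

### A.1 Conventions and technical lemmas

*Tame* means semi-algebraic, of complexity bounded in terms of the dimension, $\kappa$ and the given complexities. The constants $c,C$, and the word *bounded*, have the same dependence. Real parameters in a defining formula do not affect complexity.

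We use the following standard facts (van den Dries, 1998):

- Quantifier elimination, choice and smooth cell decomposition preserve tameness.
- A tame set has boundedly many components, each connected by tame paths.
- A tame curve has length at most $Ct$ inside a ball of radius $t$.

To *split* a segment is to cut it into boundedly many segments. It suffices to bound the variation of $\Phi$ on each piece.

**Lemma 1.** *For a tame $F$ on $\mathbb R^i$, there is a closed tame $Z$ with $\dim Z<i$, off which $F$ is smooth and $\|\nabla F\|\le C|F|/d_Z$.*

*Proof.* Consider the lines parallel to a coordinate axis. The preparation theorem (van den Dries and Speissegger, 2002) cuts each into boundedly many intervals on which
$$F(t)=a|t-t_0|^sV(t),\qquad |V-1|\le\tfrac12,\quad |s|\le C.$$
These data depend tamely on the line. Subdivide so that $F'$ is monotone, and put all endpoints and centres $t_0$ into $Z$. Then $|F'(t)|$ is bounded by one of the two difference quotients with increment $\pm d_Z/2$, and hence by $C|F|/d_Z$. ∎

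**Tubes.** Let $Y,Z$ be closed and tame, with $Z$ resolved. The function $\min(1,d_Y/d_Z)$, set equal to $1$ on $Z$, satisfies (1) for $Z$ up to a factor $2$. So its variation is bounded. For any fixed $\delta\in(0,1)$, each segment therefore splits into pieces on which
$$d_Y\ge\delta d_Z/2\ \text{ throughout,}\qquad\text{or}\qquad d_Y<\delta d_Z\ \text{ throughout.}\tag{2}$$

It follows that a union of two resolved sets is resolved. By cell decomposition, we may thus assume that $P$ is the closure of a smooth graph of bounded slope over an open set $\Omega\subset\mathbb R^j$. Let $\pi$ be the projection to $\mathbb R^j$.

Now apply (2) with $Y=P$ and $\dim Z<j$. Pieces of the first kind are covered by induction. So we may assume that the segment lies in the *tube* $\{d_P<\delta d\}$, where $d=d_Z$. We will enlarge $Z$ and decrease $\delta$ finitely many times. Using $Z\cup TZ\cup T^{-1}Z$ in (2), we also ensure
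$$d_P(x_{k\pm1})\le\kappa\delta\,d(x_k).\tag{3}$$

Let $Z$ contain the part of $P$ over $\partial\Omega$. By Lemma 1, we can arrange $\|\nabla F\|\le C|F|/d$ for any given tame $F$ on $P$, including the derivatives of the graph. Points $x$ of the tube then have a unique nearest point $a(x)\in P$. Write $a_k=a(x_k)$.

If $F$ is bounded, $F\circ a$ satisfies (1) for $Z$ on the tube, up to a constant. By induction:

> **(B)** Every bounded tame function of $a_k$ has bounded variation.

In particular, we may split according to any tame property of $a_k$, and assume that all $a_k$ lie in one component of $P\setminus Z$.

**Frames.** A *frame* $\mathcal B$ is either the *cylinder* $P\times(0,\infty)$, or the graph of a positive tame function $r$ on $P$, which we call the *ball frame* of radius $r$. Its points $\beta=(b,\rho)$ are *bases*. Let $\Pi_\beta$ be the orthogonal projector onto its tangent space at $\beta$. Put
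$$\hat u=\Big(u,\frac{\|u\|^2-1}2\Big),\qquad S_\beta=\{u:\ \|u\|\le1,\ \Pi_\beta\hat u=0\}.$$
The *fibre* over $\beta$ is $b+\rho S_\beta$.

**Generic bases.** For each frame we keep a finite list of tame functions and sets, to which we add the objects constructed below. Their exceptional sets lie over a lower-dimensional $Z$ or, in the cylinder, on the graphs of finitely many positive tame functions on $P$. These functions are the *critical radii*. The components of the remainder are *zones*. Each listed property, such as the sign of a listed function, is constant on a zone.

For a large constant $M$, a base is *generic* if $M\rho\le d(b)$ and, in the cylinder, $\rho$ differs from every critical radius by a factor at least $M$. A bounded loss in $M$ is harmless. We write $o(1)$ for a quantity that can be made smaller than any prescribed constant by enlarging the list and $M$. This does not change the constants $C$ in the estimates already obtained.

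At generic bases, each listed $F$ satisfies
$$\rho\|\nabla_bF\|=o(|F|),\qquad \rho|\partial_\rho F|\le C|F|.\tag{4}$$
If $F$ is bounded, then also
$$\rho\|\nabla F\|=o(1),\qquad \operatorname{osc}_{\rm zone}F=o(1).\tag{5}$$
In a ball frame only $b$-derivatives occur.

Indeed, (4) follows from the proof of Lemma 1. A horizontal line from a generic base meets no critical radius within distance $cd$, because the radii also satisfy Lemma 1. For (5), arrange that $\rho\,\partial_\rho F$ has constant sign and is monotone in $\rho$ on each zone. Its integral against $d\rho/\rho$ is bounded, so it is $O(1/\log M)$ at generic bases. Small oscillation is obtained by cutting along finitely many levels of $F$.

We will use the following *selection argument*. If an inequality fails somewhere over each base of a zone, we can choose the violating data as tame functions of the base. Their complexity does not depend on the constant in the inequality. It therefore suffices to prove the inequality along tame sections, which satisfy (4) and (5).

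**Coordinates.** In the cylinder, $S_\beta$ is the unit normal sphere. It is connected because $P$ has codimension at least two. The base of $x$ is $(a(x),d_P(x))$.

In a ball frame, $S_\beta$ is an almost flat spherical cap. After dilation by $1/\rho$ near a generic base, $P$ is $C^2$-close to an affine space and $r$ is $C^2$-close to a constant. By the implicit function theorem, each $x$ within distance $C\rho$ has a unique representation $x=b+r(b)u$ with $u$ bounded and $\Pi_{(b,r(b))}\hat u=0$. Put
$$w(x)=\frac{x-a(x)}{r(a(x))}.$$
Then $u-w$ and $(b-a(x))/\rho$ are $o(1)$, with derivatives $o(1/\rho)$.

If $\|u\|=1$, then $u$ is normal to $P$, so $b=a(x)$ and $u=w$. By uniqueness the same holds if $\|w\|=1$. Consequently the ball fibres fill $\{\|w\|\le1\}$, and **the boundary of a ball fibre is exactly a cylinder fibre**.

Call two generic bases *neighbours* if $\|\beta_1-\beta_2\|\le C\min(\rho_1,\rho_2)$. Let $\mathsf h$ denote Hausdorff distance.

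**Lemma 2.** *Let $(A_\beta)$ be a tame family of non-empty compact subsets of a bounded ball, over a zone.*

1. *For a tame map $B$ between bases, there is a bounded tame $\ell$ with $\mathsf h(A_\beta,A_{B\beta})\le\ell(B\beta)-\ell(\beta)$ whenever both bases lie in the zone.*
2. *For neighbours, $\mathsf h(A_{\beta_1},A_{\beta_2})=o(\|\beta_1-\beta_2\|/\rho_1)$.*
3. *For neighbours and any orthogonal projector $\Pi$,*
$$\|(I-\Pi)(\beta_1-\beta_2)\|\le C\rho_1\max_i\|\Pi_{\beta_i}-\Pi\|.$$

*Proof.* (1) Let $F(\beta,y)=\operatorname{dist}(y,A_\beta)$. Choose $y(\beta)$ in the ball to maximize $|F(\beta,y)-F(B\beta,y)|$. The maximum is the Hausdorff distance. Put $\Lambda(\beta)=(y(\beta),F(\beta,y(\beta)))$. Since $F$ is 1-Lipschitz in $y$,
$$\mathsf h(A_\beta,A_{B\beta})\le\|\Lambda(B\beta)-\Lambda(\beta)\|_1.$$
Each coordinate of this difference has constant sign on the zone. Take for $\ell$ the corresponding signed sum of the coordinates of $\Lambda$.

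(2) If this fails, select a violating neighbour $B\beta$. Part 1 and (5) give a contradiction.

(3) Let $F$ be a component of the map whose graph is $P$, or $\mathcal B$ in the case of a ball frame. Write $H=\nabla^2F$. For a tame unit vector field $\xi$,
$$\nabla\langle H\xi,\xi\rangle=\nabla^3F[\xi,\xi]+2(D\xi)^\top H\xi.$$
By (4) and selection, $\rho\|\nabla^3F[\xi,\xi]\|=o(\|H\xi\|)$ for every unit vector $\xi$ at generic bases.

Let $\xi$ be the direction of the straight segment from $\pi b_1$ to $\pi b_2$. By Grönwall's inequality, $H\xi$ is constant on this segment up to a relative error $o(1)$. So the oscillation of $\nabla F$ on it is at most twice the difference between its endpoint values. The tangent projectors along the lifted path are therefore within $C\max_i\|\Pi_{\beta_i}-\Pi\|$ of $\Pi$. Integrating along the path proves the claim. ∎

### A.2 Bounded length in a frame

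A *step* from $\beta$ is a pair
$$x=b+\rho u,\quad u\in S_\beta,\qquad Tx=b'+\rho'u',$$
with arrival base $\beta'=(b',\rho')$. Its *speed* is $v=\|u'-u\|$. Put $q=\rho'/\rho$.

A generic base is *admissible* if all its steps arrive at generic bases of the same zone, with $C^{-1}\le q\le C$ and $\|u'\|\le C$. Their arrival bases are then neighbours. All estimates in this subsection are made at admissible bases.

Let $e_0=\|\Pi_{\beta'}-\Pi_\beta\|$. An *error* is a function of the step of the form
$$e=e_0+\sum_i\mathsf h(A^i_\beta,A^i_{\beta'}),$$
for finitely many families as in Lemma 2. Note that $e_0$ is itself such a Hausdorff distance, for a family of singletons.

Choose a step from $\beta$ that minimizes $e_0$, and let $\beta^\circ$ be its arrival base. Define the *level function*
$$g_\beta(u)=\rho^{-1}\langle\beta^\circ,\hat u\rangle-\rho^{-2}\phi(b+\rho u),\qquad u\in S_\beta.$$
Gradients of $g_\beta$ are taken along $S_\beta$.

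**Lemma 3.** *For any step from $\beta$ and any $u_1\in S_\beta$:*

1. *$\nabla g_\beta(u)$ is the tangential part of $q(u-u')+O(e_0)$, and $\|\nabla g_\beta(u_1)\|\le C(v+e_0+\|u_1-u\|)$.*
2. *If $e$ is an error and $\|u_1-u'\|\le e$, then $g_\beta(u_1)\le g_\beta(u)-cv^2+Ce^2$.*
3. *For a second step from $\beta$, marked by tildes, put $W=|g_\beta(u)-g_\beta(\tilde u)|+v+\tilde v+e_0+\tilde e_0$. Then, for every error $e$,*
$$\|\beta'-\tilde\beta'\|\le C\rho W,\qquad |e-\tilde e|=o(W).\tag{6}$$

*Proof.* Let $g^x$ be $g_\beta$ with $\beta'$ in place of $\beta^\circ$. By Lemma 2(3) and the choice of $\beta^\circ$,
$$(g_\beta-g^x)(u_1)=\langle\nu,\hat u_1\rangle\quad\text{on }S_\beta,\qquad\|\nu\|\le Ce_0.\tag{7}$$
The ambient gradient of $g^x$ is $C$-Lipschitz and equals $q(u-u')$ at $u$. This proves part 1.

Convexity of $\phi$ gives
$$g^x(u_1)-g^x(u)\le\tfrac q2\big(\|u_1-u'\|^2-v^2\big).$$
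Together with (7), this proves part 2.

For part 3, select the two steps as tame sections. Let $\partial$ be differentiation along a tangent vector $\partial\beta$ of length $\rho$. Put $\Gamma=\rho\langle\beta',\hat u\rangle-\phi(x)$. By (7), $\Gamma-\tilde\Gamma=O(\rho^2W)$. By (4), also $\partial(\Gamma-\tilde\Gamma)=O(\rho^2W)$.

Direct differentiation gives
$$\partial\Gamma=\partial\rho\,\langle\beta',\hat u\rangle-\langle b'+\rho'u,\ \partial b+\partial\rho\,u\rangle+\rho\langle\partial\beta',\hat u\rangle-\rho'\langle u'-u,\partial x\rangle.$$
Both $\partial x$ and $\partial\beta'$ are $O(\rho)$, and $\partial\beta'$ is tangent at $\beta'$. So the last two terms are $O(\rho^2(e_0+v))$. Expanding $\hat u$ gives the identity
$$\langle b'+\rho'u,\ \partial b+\partial\rho\,u\rangle=\langle\beta',\partial\beta\rangle+\partial\rho\,\langle\beta',\hat u\rangle+\rho'\langle\partial\beta,\hat u\rangle,$$
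whose last term vanishes by the definition of $S_\beta$. Therefore
$$\partial\Gamma=-\langle\beta',\partial\beta\rangle+O(\rho^2W),$$
and likewise for $\tilde\Gamma$.

Subtracting bounds the tangential part of $\beta'-\tilde\beta'$ by $C\rho W$. Lemma 2(3) bounds its normal part. The estimate on errors follows from Lemma 2(2). ∎

**The talweg.** For $t\in g_\beta(S_\beta)$, let $s(t)$ be the least value of $\|\nabla g_\beta\|$ on $\{g_\beta=t\}$, and choose a tame minimizer $u(t)$. Differentiating $g_\beta(u(t))=t$ gives $s\|\dot u\|_1\ge1$, except at finitely many $t$.

Put $\Psi_\beta(t)=\int^t\|\dot u\|_1$, starting from the lowest level. This function is continuous. It is bounded and tame, because the coordinates of $u(t)$ are piecewise monotone.

Choose a finite tame set $\Sigma_\beta\subset g_\beta(S_\beta)$, containing the endpoints, between whose points $\Psi_\beta'$ is monotone. Then
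$$\Psi_\beta'\ge1/s\quad\text{off }\Sigma_\beta,\qquad \operatorname{dist}(t,\Sigma_\beta)\le Cs(t).\tag{8}$$
The second inequality holds because monotonicity gives $\Psi_\beta'(t)\le C/\operatorname{dist}(t,\Sigma_\beta)$.

A tame level $\mu(\beta)\in g_\beta(S_\beta)$ is a *barrier* on a zone if no step within the zone, with $u'\in S_{\beta'}$, satisfies
$$g_\beta(u)<\mu(\beta)\quad\text{and}\quad g_{\beta'}(u')\ge\mu(\beta').$$

**Lemma 4.**

1. *For each tame level $\mu$ there is an error $e$ such that either $\mu$ is a barrier, or every step satisfies*
$$s(\mu)\le Ce+o\big(v+|g_\beta(u)-\mu|\big).$$
2. *There are an error $e$ and boundedly many barriers, cutting the fibres into layers, with the following property. Each layer has a tame reference step $u_*(\beta)$ in its closure, and all steps in the layer satisfy*
$$|g_\beta(u)-g_\beta(u_*)|+\|\beta'-\beta'_*\|/\rho\le C(v+e).\tag{9}$$

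*Proof.* (1) Include the family $\{g_\beta\ge\mu\}$ in $e$. If $\mu$ is not a barrier, every base of the zone has a crossing step, which we mark by tildes. There is $u_1\in S_\beta$ with $g_\beta(u_1)\ge\mu$ and $\|u_1-\tilde u'\|\le\tilde e$. Lemma 3(2) gives
$$\tilde v+|g_\beta(\tilde u)-\mu|\le C\tilde e.$$
A shortest arc from $\tilde u$ to $u_1$ meets the level $\mu$. Hence $s(\mu)\le C\tilde e$ by Lemma 3(1). Finally, (6) gives $\tilde e\le2e+o(v+|g_\beta(u)-\mu|)$.

(2) Consider the midpoints of consecutive points of $\Sigma_\beta$, and keep those that are barriers. By (8), the point $t\in\Sigma_\beta$ nearest to $g_\beta(u)$ satisfies $|g_\beta(u)-t|\le C(v+e_0)$.

Suppose that an adjacent gap has length $\Delta$ and that its midpoint is not a barrier. Part 1 and (8) give
$$\Delta\le Ce+o\big(v+|g_\beta(u)-t|+\Delta\big),$$
so $\Delta\le C(v+e)$. Repeating this, $|g_\beta(u)-t|\le C(v+e)$ for every $t\in\Sigma_\beta$ in the layer.

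Let $u_*$ minimize $v+e$ on the closure of the layer. The last bound applies to $u_*$ as well, and (6) gives (9). ∎

**Proposition 2.** *Let $x_k=b_k+\rho_ku_k$, with $u_k\in S_{\beta_k}$, be a segment whose steps start at admissible bases of one zone. For any listed error $e$,*
$$\sum_kv_k\le C,\qquad\sum_ke_k=o(1).$$
*If also $x_k\in U$ and $d_P(x_k)\ge c\rho_k$ for all $k$, then $\Phi$ has bounded variation on the segment.*

*Proof.* The segment can only move down through the layers. After splitting, it lies in one layer. We may assume that every error considered includes the error in (9).

*Step 1: errors.* By (9) and Lemma 2(2), the value $e_*$ of an error at the reference step satisfies
$$|e-e_*|=o(v+e).\tag{10}$$
Lemma 2(1) gives a bounded $\ell$ with $e_*\le\ell(\beta'_*)-\ell(\beta)$. By (5) and (9), replacing $\beta_*'$ by $\beta'$ costs $o(v+e)$. The resulting sum telescopes, and (5) gives
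$$\sum e_k\le o(1)+o\Big(\sum v_k\Big).\tag{11}$$

*Step 2: a Lyapunov function.* Put $H_\beta=\Psi_\beta\circ g_\beta$, and include the graphs of the $H_\beta$ in $e$. For each step there is then $u_1\in S_\beta$ with
$$\|u_1-u'\|\le e,\qquad|H_\beta(u_1)-H_{\beta'}(u')|\le e.$$

Let $\tau(\beta)=e_*$. Define a non-decreasing 1-Lipschitz function $\Theta_\beta$ by
$$\Theta_\beta(0)=0,\qquad(\Theta_\beta\circ\Psi_\beta)'=\min(\Psi_\beta',1/\tau),$$
and extend it by a constant to a fixed interval $[0,C]$. It is tame, since $\Theta_\beta\circ\Psi_\beta$ is piecewise either affine or a translate of $\Psi_\beta$.

Let $\bar e\ge e$ be an error that includes the graphs of the $\Theta_\beta$. The bounded function $V_\beta=\Theta_\beta\circ H_\beta$ satisfies
$$V_{\beta'}(u')\le V_\beta(u_1)+C\bar e.$$
Fix a large constant $C_1$. There are two cases.

- If $v\ge C_1\tau$, then $e/v$ is small by (10). Lemma 3(2) gives $g_\beta(u_1)\le g_\beta(u)-cv^2$. Every intermediate level is attained on a shortest arc from $u$ to $u_1$, so it has $s\le Cv$. Hence $\min(\Psi_\beta',1/\tau)\ge c/v$ on these levels, and $V_\beta(u_1)\le V_\beta(u)-cv$.
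- If $v<C_1\tau$, then $e$ and $\tau$ are comparable by (10). Lemma 3(2) gives $g_\beta(u_1)\le g_\beta(u)+C\tau^2$. Hence $V_\beta(u_1)\le V_\beta(u)+C\tau$.

In both cases,
$$V_{\beta'}(u')\le V_\beta(u)-cv+C\bar e.$$
Sum this and apply (11) to $\bar e$. We obtain $\sum v_k\le C$. Then (11) gives $\sum e_k=o(1)$ for every listed error.

*Step 3: the function $\Phi$.* Include in $e$ the closures of the graphs of $u\mapsto\Phi(b+\rho u)$ on $S_\beta$. By (1),
$$|\Phi(Tx)-\Phi(x)|\le e+\rho(v+e)/d_P(x).$$
Summing proves the last claim. ∎

### A.3 Passing between scales

For $b\in P$, put $r^\pm(b)=d_P(T^{\pm1}b)$. Since $T$ is bi-Lipschitz,
$$d_P(Tx)\le\kappa d_P(x)+r^+(a(x)),\qquad d_P(x)\le\kappa d_P(Tx)+r^-(a(Tx)).\tag{12}$$

Fix a list and a constant $M$ for which Proposition 2 holds in the cylinder. After splitting, the critical radii exceeding $r^++r^-$ are ordered as $r_1>\dots>r_{J-1}$. Put $r_0=\infty$ and $r_J=r^++r^-$.

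A segment is *far* if $d_P(x_k)>0$ and, for one index $i$,
$$Mr_i(a_k)\le d_P(x_k)\le r_{i-1}(a_k)/M\quad\text{for all }k.$$
By (12), consecutive values of $d_P$ on a far segment are comparable. The fibre through $x_k$ is therefore mapped within $Cd_P(x_{k+1})$ of $x_{k+1}$, and (12) gives the same comparability on that whole fibre. So the bases are admissible, and **$\Phi$ has bounded variation on far segments**.

For any positive tame $r$ on $P$, (3) gives $r(a_{k+1})=(1+o(1))\,r(a(Ta_k))$. By (B), we can split so that the ratio $r(a_{k+1})/r(a_k)$ is of one of two types:

- *extreme*: always at least $10\kappa$, or always at most $1/(10\kappa)$;
- *moderate*: always in $[1/(20\kappa),20\kappa]$.

**Lemma 5.** *Let $r$ be positive and tame, and fix $c_0\in(0,1)$. A segment with $d_P(x_k)\le r(a_k)$ splits into pieces on which either $d_P(x_k)\le c_0r(a_k)$ throughout, or $\Phi$ has bounded variation.*

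*Proof.* Fix the list for the ball frame of radius $r$. Where $r/d$ exceeds a fixed constant, thinning the tube gives $d_P\le c_0r$. So assume $r=o(d)$. Write $w_k=w(x_k)$.

*Moderate ratio.* The ball bases are admissible, so $(u_k)$ has bounded length by Proposition 2. Since $u-w=o(1)$, we can split into pieces with $\|w_k\|\le c_0$ or $\|w_k\|\ge c_0/2$. On the latter, Proposition 2 bounds the variation of $\Phi$.

*Extreme ratio.* Reversing time if needed, assume that the ratio is at least $10\kappa$. Let $N_b$ be the normal projector of $P$ at $b$. For $b=a_k$, the map
$$\omega\longmapsto N_b\,w\big(T(b+r(b)\omega)\big)$$
is a $\frac14$-contraction of the normal ball of radius $2$ into itself. Its fixed point $w_*(b)$ is bounded and tame. With $\delta_k=\|w_k-w_*(a_k)\|$,
$$\delta_{k+1}\le\tfrac14\delta_k+\|N_{a_{k+1}}-N_{a_k}\|+\|w_*(a_{k+1})-w_*(a_k)\|.$$
By (B), $\sum\delta_k\le C$, so $(w_k)$ has bounded length. Split as before.

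Consider a piece with $\|w_k\|\ge c_0/2$. In the closure of the graph of $\omega\mapsto\Phi(b+r(b)\omega)$ over the unit normal ball, choose tamely a point $(\omega(b),\varphi(b))$ with $\omega(b)$ nearest to $w_*(b)$. Then $\|\omega(a_k)-w_k\|\le2\delta_k$. By (1), $|\Phi(x_k)-\varphi(a_k)|\le C\delta_k$. Apply (B) to $\varphi$. ∎

**Lemma 6.** *Let $1\le i\le J$ and $r_i>0$. A segment with $d_P\le r_{i-1}/M$ splits into pieces that are far or satisfy $d_P\le Cr_i$.*

*Proof.* Write $r=r_i$. Suppose first that its ratio is extreme, say at least $10\kappa$. By (12), $t_k=d_P(x_k)/r(a_k)$ satisfies $t_{k+1}\le\max(t_k,1)/5$. So two pieces suffice.

Assume now that the ratio is moderate. We show that each visit to the scale $r$ strictly lowers the cylinder layer.

*Step 1: almost radial steps.* For a cylinder step, put
$$X=\log\frac{\rho'}{r(b')}-\log\frac\rho{r(b)}.$$
Number the layers $\sigma$ upwards. Let $X_\sigma(\beta)$ and $E_\sigma(\beta)$ be the values of $X$ and $g_\beta$ at their reference steps. Thus $E_\sigma$ is non-decreasing in $\sigma$. By (9), steps in layer $\sigma$ satisfy
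$$|X-X_\sigma|+|g-E_\sigma|\le C(v+e).\tag{13}$$
For a small constant $\eta$, define
$$A^\sigma=\big\{x:\ v+e+|X-X_\sigma|+|g-E_\sigma|\le\eta|X_\sigma|\big\}.$$

Choose $L$ with $\log L$ much larger than $1/\eta$. Adding $X_\sigma$, $E_\sigma$ and $A^\sigma$ to the list creates new critical radii, whose number does not depend on $L$. So, after splitting, there is a bounded constant $K\gg ML$ such that the *shell* $Kr/L\le\rho\le Kr$ is generic for the new list.

If $Kr$ is not small compared with $r_{i-1}/M$, the conclusion already holds. If it is not small compared with $d$, the conclusion holds after thinning the tube. So assume that it is small compared with both.

Use the ball frame of radius $Kr$, with coordinates $u,w$ and level function $G$. Let $e^B$ be a ball error that includes the graphs of $w-u$ over the fibres extended to $\|u\|\le C$. The constants $c,C$ in Steps 2 and 3 do not depend on $\eta,L,K$, which enter the definitions only as coefficients. The $o(1)$ terms of the ball frame are made small after these numbers are fixed. All bases used below are within $O(Kr)$ of the orbit, and are admissible by (12) and moderation.

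*Step 2: comparing the two level functions.* Let $x\in A^\sigma$ be a point of the segment with
$$1/L\le\|w(x)\|\le1/2,\qquad X_\sigma\ne0,\qquad e^B(x)=o(|X(x)|).$$
Let $\bar\beta=(\bar b,\bar\rho)$ be its ball base, which is also a cylinder base. We claim that
$$\operatorname{sign}(X_\sigma)\,\big(G(x)-E_\sigma(\bar\beta)\big)\ge c_1|X_\sigma(\bar\beta)|.\tag{14}$$

We first join $x$ to the boundary of its ball fibre within $A^\sigma$. By Lemma 2(2), any small change in the cylinder coordinates $(\pi a,d_P)$ can be realized by a comparably small displacement within $A^\sigma$. Let $b$ denote the ball base point. The map $(\pi b,\bar\rho\|w\|)$ differs from the cylinder coordinates by a map with Lipschitz constant $o(1)$. Successive corrections therefore converge geometrically, in the closed set $A^\sigma$, and realize any small change of $(\pi b,\bar\rho\|w\|)$.

Thus $\|w\|$ has no local maximum below $1$ on the part of the ball fibre that lies in $A^\sigma\cap\{\|w\|\ge\|w(x)\|\}$. The component of $x$ in this compact set contains a point $\bar x$ with $\|w(\bar x)\|=1$. Join $x$ to $\bar x$ by a tame path in that component.

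Put $\chi(t)=\exp X_\sigma(\bar b,t\bar\rho)-1$ for $1/L\le t\le1$. It has constant sign, is comparable to $X_\sigma$, and satisfies $t|\chi'|\le C|\chi|$. Hence $h=\max|\chi|$ is at most $L^C\min|\chi|$. On the path, the definition of $A^\sigma$ gives
$$w(T\cdot)-w=\chi(\|w\|)\big(w+O(\eta\|w\|)\big).$$
The increment $u'-u$ differs from this by at most $Ce^B+o(\|u'-u\|)$.

Let $e^*$ be the supremum of $e^B$ on the path. By Lemma 3(1), the ball speeds and the oscillation of $G$ on the path are $O(h+e^*)$. Then (6) gives $e^*\le e^B(x)+o(h+e^*)$, so $e^*=o(h)$.

Lemma 3(1) now gives, along the path,
$$dG=-q\,\chi(\|w\|)\big(\langle w,dw\rangle+O(\eta)\|w\|\,\|dw\|\big),$$
where $q\in[1/C,C]$ can be taken constant. The path has $w$-length at most $Ct$ in $\{t\le\|w\|\le2t\}$. Therefore
$$G(x)-G(\bar x)=q\,(1+O(\eta))\int_{\|w(x)\|}^1\chi(t)\,t\,dt.\tag{15}$$
This has the sign of $X_\sigma$, and its size is at least $c|X_\sigma(\bar\beta)|$.

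At $\bar x$ both frames have the same base, and $\hat u=(u,0)$ with $u$ normal to $P$. Let $b'_B,b'_C\in P$ be the arrival base points of $\bar x$ in the ball frame and in the cylinder. By (7),
$$G(\bar x)-g(\bar x)=\langle b'_B-b'_C,u\rangle/\bar\rho+O(e^B+e).$$
Lemma 2(3) bounds the first term by $C(e^B+e)$. Since $\bar x\in A^\sigma$, it follows that
$$|G(\bar x)-E_\sigma(\bar\beta)|\le C\eta|X_\sigma(\bar\beta)|.\tag{16}$$
For small $\eta$, (15) and (16) prove (14).

*Step 3: counting passages.* A *passage* is a stretch in which the orbit enters $\{\|w\|\le1\}$, reaches $\{\|w\|<1/L\}$, and then leaves $\{\|w\|\le1\}$ for the first time.

Consider the inward crossing of $1/L\le\|w\|\le1/2$ just before the orbit first reaches $\|w\|<1/L$. Along it,
$$\sum X\le-\log L+C,\qquad\sum(v+e)\le C,\qquad\sum e^B=o(1),$$
by Proposition 2 in the two frames. By the choice of $L$ and (13), this crossing contains a point $x_-$, in some layer $\sigma$, that satisfies the hypotheses of Step 2 with $X_\sigma<0$. Likewise, the outward crossing after the last visit to $\|w\|<1/L$ contains such a point $x_+$, in a layer $\sigma'$, with $X_{\sigma'}>0$.

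In the ball frame, choose a tame level
$$\mu_\sigma\in\big(E_\sigma-c_1|X_\sigma|,\ E_\sigma-\tfrac12c_1|X_\sigma|\big)$$
at distance at least $c|X_\sigma|$ from the finite set $\Sigma_\beta$. These choices are made in advance for all $\sigma$, and their errors are included in $e^B$.

At the base of $x_-$, (14) and (16) give $G(x_-)<\mu_\sigma<G(\bar x_-)$. In particular, $\mu_\sigma$ lies in the range of $G$ throughout the zone. By (8), $s(\mu_\sigma)\ge c|X_\sigma|$. If $\mu_\sigma$ were not a barrier, Lemma 4(1) applied at $x_-$ would give $s(\mu_\sigma)=o(h)$, a contradiction.

So $\mu_\sigma$ is a barrier. The orbit stays in the ball between $x_-$ and $x_+$. At the ball base of $x_+$, using (14) again,
$$E_{\sigma'}\le G(x_+)<\mu_\sigma<E_\sigma.$$
Thus $\sigma'<\sigma$.

From $x_+$ to the point $x_-$ of the next passage, the orbit is far, so its layer cannot rise. The number of passages is therefore at most the number of layers. Hence the segment splits into pieces with $\|w\|\ge1/L$, which are far, and pieces with $d_P\le Kr$. ∎

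### A.4 Proof of Proposition 1

Apply Lemma 6 and then Lemma 5, successively for $i=1,\dots,J$. At each stage, every piece either has bounded $\Phi$-variation or satisfies $d_P\le r_i/M$ and passes to the next stage. Two cases remain.

*Case $r_J=0$.* By (12), $d_P(x_k)$ is either never zero or always zero. In the first case, the pieces left after stage $J-1$ are far. In the second, $x_k=a_k$ and (B) applies.

*Case $r_J>0$ and $d_P\le r_J/M$.* After splitting, and reversing time if needed, assume $r^+\le r^-$. Let $\tilde a=a(Ta_k)$. Then
$$r^-(\tilde a)\le\|T^{-1}\tilde a-a_k\|\le\kappa r^+(a_k).$$
By (3), $r^-(a_{k+1})\le2r^-(\tilde a)$. Hence
$$r^-(a_{k+1})\le2\kappa r^+(a_k),\qquad d_P(x_{k+1})\le4\kappa r^+(a_k)/M.$$
Combine these bounds with (12) and with $r^+(a_k)\le\kappa d_P(x_k)+d_P(x_{k+1})$. Except possibly at the last index, we get
$$c\,r^+(a_k)\le d_P(x_k)\le C\,r^+(a_k).$$

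If $r^+=0$, then (B) applies. Otherwise, apply Lemma 5 with radius $Cr^+$ and with $c_0$ so small that its first alternative is impossible.

In all cases $\Phi$ has bounded variation. So $P$ is resolved, which completes the induction. ∎
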